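# Inferring Bounded-Degree Multi-Layer Diffusion Networks from Logarithmically Many Cascades, and an Obstruction for Exponential Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

In the double mixture model of Yuan, Huang and Adeel, each node chooses anew in every cascade the network layer through which it can be activated. We study this model with any fixed number of layers and arbitrary dependence among the choices. We assume bounded degree, nonzero rates bounded above and below, and cascades observed to completion. The hazard shape is known, has divergent integral, and is either Weibull with shape at least one or entire of finite order.

If the hazard is not constant, we show that the activation times of $O(\log N)$ cascades on $N$ nodes determine, to any fixed accuracy, the joint law of the hidden rates from earlier to later nodes in every node set of fixed size. Under explicit exposure and separation conditions, this recovers the network, the layers and the dependence among labels. The constant in the bound comes from compactness and is not explicit. If the hazard is constant, so that delays are exponential, the conclusion is false: with two layers, degree four and uniform sources, the graph alone can require $(1/2-o(1))N\log N$ cascades.

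For Rayleigh delays we also give an explicit estimator of mean edge strengths. It needs only bounded total incoming rates, allows infinitely many layers and unobserved nodes, and attains the minimax sample size up to a power of $\log(1/\varepsilon)$ at accuracy $\varepsilon$.

## 1 Introduction

A cascade records when each member of a population adopted an idea or caught an infection, but not who passed it on. Network inference seeks the transmission rates behind such records (Gomez-Rodriguez et al., 2011). When all cascades run on one sparse network, few of them are needed. For $N$ nodes and degree $d$, bounds of the form $\mathrm{poly}(d)\log N$ were proved by Netrapalli and Sanghavi (2012) under correlation decay, by Abrahao et al. (2013) for exponential delays, and by Daneshmand et al. (2014) under incoherence.

Much less is known when the network changes between cascades. Wang et al. (2014) let each cascade select one of several networks. For two networks in discrete time, Hoffmann et al. (2020) recover the mixture from $O(N\log N)$ cascades in which every infector is observed. The guarantees of Sharma et al. (2021) for more networks also use edge-level observations.

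Yuan, Huang and Adeel (2025) proposed a richer description, in which every *node* selects a layer in every cascade. For two layers and independent selections, they study identification and analyze an EM algorithm under a contraction-type condition. They leave open both identification beyond two layers and scalable estimation.

Independence of the selections is a substantial restriction, because the topic of a cascade, or any event shared by friends, affects many nodes at once. Without independence, a $K$-layer model has $K^N$ unknown mixing weights. Its likelihood no longer factors over nodes, and the activation of a distant node can predict a node's hazard even given all its parents. Latent variables of this kind are a well-known obstacle to detecting contagion (Shalizi and Thomas, 2011).

In this paper we show that, over a broad class of delay laws, only the exponential law makes this obstacle fatal. All results concern cascades observed to completion.

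1. **Recovery.** Suppose that the degree, the number of layers and the range of nonzero rates are bounded. Let the known hazard shape be nonconstant, with divergent integral, and either Weibull with shape above one or entire of finite order. Then $O(\log N)$ cascades reveal the local joint laws of the rates from earlier to later nodes, whatever the dependence among labels (Theorem 4.1). Corollary 4.2 gives conditions under which this yields the edges, the layers and the label law.
2. **Obstruction.** With exponential delays and two layers, the graph can be unidentifiable from a fixed source. With uniform sources it can require order $N\log N$ cascades (Theorem 4.3).
3. **A scalable estimator.** With Rayleigh delays and total incoming rates at most one, the slope at zero of the density of $|t_i-t_j|$ equals the mean strength of the edge between $i$ and $j$, under any heterogeneity. All these strengths can be estimated within $\varepsilon$ from $O(\varepsilon^{-2}\log^8(1/\varepsilon)\log N)$ cascades, and order $\varepsilon^{-2}\log N$ are necessary (Theorem 4.4).

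To our knowledge, no earlier result recovers an unlabeled mixture of networks with arbitrarily dependent labels from logarithmically many cascades.

The idea is to fix the activation times around a small set of nodes and study the density of the times inside it. This density is a finite sum of terms containing $\exp\{-\theta_{uv}H(t_v-t_u)\}$, where $\theta_{uv}$ is a rate and $H$ is the cumulative hazard. The rest of the network, and all dependence among labels, affect only the coefficients of this sum. If $H$ is linear, $H(t_v-t_u)$ splits into contributions of single nodes, and an edge can be disguised. For the other shapes we consider, terms with different internal rates cannot cancel.

Several ingredients are classical. Identification of finite mixtures through linear independence goes back to Yakowitz and Spragins (1968). Our independence lemma is of the type studied by Borel (1897) and uses a standard argument of differential algebra (Kolchin, 1973). Passing conditional densities to a limit is familiar from Gibbs measures (Georgii, 2011), and our neighborhood search resembles that of Bresler et al. (2013). The closest precedent for the third result is Mossel and Sridhar (2026), who detect edges of nonstationary Hawkes processes from short gaps between events. They handle reciprocal edges through repeated events at one node, which cascades do not provide.

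## 2 Continuous-time model for cascade data

Let $\mathcal V=\{1,\dots,N\}$. Fix a known continuous hazard shape $h:[0,\infty)\to[0,\infty)$, put $H(s)=\int_0^s h$, and assume $H(\infty)=\infty$. The exponential model has $h\equiv1$, and the Rayleigh model has $h(s)=s$.

Given a source $o$ and a nonnegative rate matrix $\mathcal E=(\theta_{uv})$ with zero diagonal, draw independent delays with
$$\mathbb P(D_{uv}>s)=\exp\{-\theta_{uv}H(s)\}.$$
Thus $D_{uv}=\infty$ exactly when $\theta_{uv}=0$. The activation time $t_v\in[0,\infty]$ is the length of a shortest path from $o$ to $v$. Only $\boldsymbol t=(t_v)$ is observed.

Write $h_+$ and $H_+$ for the extensions by zero to negative arguments. The joint density of the activated set $S$, the tree $\mathcal T$ of transmissions and the activation times is
$$\prod_{(u,v)\in\mathcal T}\theta_{uv}h_+(t_v-t_u)\ \prod_{u,v\in S}e^{-\theta_{uv}H_+(t_v-t_u)}\prod_{u\in S,\,v\notin S}\mathbf 1(\theta_{uv}=0).\tag{1}$$
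Indeed, each tree edge has delay $t_v-t_u$, and every other delay out of an activated node must exceed the corresponding lag.

## 3 Method

### 3.1 Multi-layer mixture with dependent labels

We observe $C$ independent cascades. Each draws its own pair $(o,\mathcal E)$ from a common unknown law, which we call a *model*.

The main example has layers $\Theta^1,\dots,\Theta^K$ and random labels $Z\in\{1,\dots,K\}^N$, with
$$\mathcal E_{\cdot i}=\Theta^{Z_i}_{\cdot i},\qquad i=1,\dots,N.\tag{2}$$
Yuan et al. (2025) take $K=2$ and independent labels. An ordinary mixture of networks has $Z_1=\dots=Z_N$. We allow any joint law of $(o,Z)$, and in fact need only the following.

**Assumption 1.** There is an unknown undirected graph $G$ of maximum degree at most $d$ outside which all rates vanish. Each $\theta_{uv}$ takes at most $K$ values, which are unknown and lie in $\{0\}\cup[1/\beta,\beta]$. The bounds $d$, $K$ and $\beta\ge1$ are known.

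A rate $\theta_{uv}$ plays no part in a cascade in which $v$ precedes $u$. We therefore define the *order indicators* and the *forward rates*
$$A_{uv}=\mathbf 1(t_u<t_v<\infty),\qquad B_{uv}=\theta_{uv}A_{uv}.$$
For $W\subseteq\mathcal V$, let $\nu_W$ be the law of $(A_{uv},B_{uv})_{u,v\in W}$. These laws are our targets. We compare measures by
$$d_{BL}(\nu,\nu')=\sup_f\Big|\int f\,d\nu-\int f\,d\nu'\Big|,$$
where $|f|\le1$ and $f$ is 1-Lipschitz for the maximum norm.

### 3.2 Model identification

**Assumption 2.** Either $h(s)=\alpha s^{\alpha-1}$ with $\alpha\ge1$, or $h$ is the restriction of an entire function of finite order.

This class contains the exponential and Rayleigh models, nonnegative polynomial hazards, Gompertz–Makeham hazards, and a positive constant plus finitely many Gaussian bumps. It does not contain the power-law model.

**Proposition 1.** *Let $h$ be nonconstant and satisfy Assumption 2. If two models, each with finitely many rate matrices, give the same law of $\boldsymbol t$, then they give the same law of $(\boldsymbol t,B)$.*

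This is an identification criterion for any number of layers. A feature of the model is identifiable from activation times exactly when it would be identifiable with the forward rates of every cascade disclosed.

For Rayleigh delays, the mean forward rate is identified even without finiteness. Define the *edge strength*
$$\kappa_{ij}=\mathbb E(B_{ij}+B_{ji}).$$
If every realized network is symmetric and connected, then $\kappa_{ij}=\mathbb E\theta_{ij}$.

**Proposition 2.** *Let $h(s)=s$, and let the model be arbitrary subject to $\sum_u\theta_{uv}\le1$ for all $v$. On the event that $i$ and $j$ are both activated, $|t_i-t_j|$ has a smooth sub-probability density $f_{ij}$ on $[0,\infty)$, and*
$$f_{ij}'(0)=\kappa_{ij}.$$

Any other bound on the total incoming rate reduces to this one by a change of time unit.

### 3.3 Model estimation

**Local records.** Add an independent $\mathrm{Uniform}[0,1)$ shift $\xi$ to each cascade, and put $\tilde t_v=t_v+\xi$. Let $V$ be a tuple of $n$ distinct nodes whose first $k$ entries form $W$. Its *record* is $Y_V=(I,x,L)$, where

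- $I$ is the set of activated nodes of $V$;
- $x_v$ is the fractional part of $\tilde t_v$, for $v\in I$;
- $L_{uv}=\lfloor\tilde t_v\rfloor-\lfloor\tilde t_u\rfloor$, for $u,v\in I$.

All remaining entries are zero. Numbering the nodes of $V$ by position, we regard $Y_V$ as a point of the compact metrizable space
$$\mathcal Y_n=2^{\{1,\dots,n\}}\times[0,1]^n\times(\mathbb Z\cup\{\pm\infty\})^{n\times n}.$$
We say that $V$ *covers* $W$ if it contains every $G$-neighbor of $W$.

For each $n\le k(2d+1)$, Lemma A.3 provides a continuous feature map $F:\mathcal Y_n\to[-1,1]^M$ and a tolerance $\rho>0$. For covering tuples, knowing $\mathbb EF(Y_V)$ within $\rho$ in the maximum norm determines $\nu_W$ within $\varepsilon/3$. Neither $F$ nor $\rho$ depends on $N$.

**The estimator.** There are three steps.

1. *Table.* Take a grid of mesh at most $\rho/4$ in $[-1,1]^M$. At each grid point, store the target $\nu_W$ of some model and covering tuple whose mean feature vector is within $\rho/2$ of that point. If there is none, store any target. This finite table depends on neither the data nor $N$.
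2. *Local estimates.* For each $W$ and each $U\subseteq\mathcal V\setminus W$ with $|U|\le2kd$, average $F(Y_{(W,U)})$ over the cascades. Let $\hat\nu_{W,U}$ be the table entry at a nearest grid point.
3. *Neighborhood selection.* Find $U$ with $|U|\le kd$ such that
$$d_{BL}(\hat\nu_{W,U},\hat\nu_{W,U\cup U'})\le2\varepsilon/3\quad\text{for all }U'\subseteq\mathcal V\setminus W,\ |U'|\le kd.\tag{3}$$
Output $\hat\nu_W=\hat\nu_{W,U}$, taking $U=\emptyset$ if no set qualifies.

**The Rayleigh estimator.** Let $p_l$ be the Legendre polynomials on $[0,1]$, normalized by $p_l(1)=1$. For an integer $m\ge2$, put $\eta=(32(m+1))^{-1/2}$ and
$$\phi(s)=\frac{\mathbf 1(s\le\eta)}{\eta^2}\sum_{l<m}(2l+1)p_l'(0)\,p_l(s/\eta),\qquad \hat\kappa_{ij}=\frac1C\sum_{c=1}^C\phi(|t_i^c-t_j^c|).\tag{4}$$
A summand is zero unless both times are finite. This is a standard higher-order kernel construction (Tsybakov, 2009).

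## 4 Theory

All proofs are in the Appendix. Throughout, $0<\delta<1$.

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold and that $h$ is not constant. For every $k\ge2$ and $\varepsilon>0$ there is a constant $C_0=C_0(h,d,K,\beta,k,\varepsilon)$ such that, if $C\ge C_0\log(N/\delta)$, then with probability at least $1-\delta$*
$$\max_{|W|=k}\ d_{BL}(\hat\nu_W,\nu_W)\le\varepsilon.$$
*Given its table, the estimator uses $O(CN^{k(2d+1)})$ operations and feature evaluations.*

The theorem needs no incoherence, initialization or separation of layers. It places no condition on the source distribution, and the source may depend on the labels.

*Remark 1.* The constant $C_0$ and the table come from a compactness argument, and we have no explicit bound on them. The error is additive, so the theorem is informative about nodes that a fixed fraction of cascades reach. The next result makes this requirement precise.

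**Corollary 4.2.** *Assume the hypotheses of Theorem 4.1, and fix $\gamma,\varepsilon>0$ and $k$. With $O(\log(N/\delta))$ cascades, each of the following can be achieved with probability at least $1-\delta$.*

*(a) (Edges.) Output a directed graph that contains every pair $(u,v)$ with $\mathbb P(B_{uv}>0)\ge\gamma$, and no pair with $\theta_{uv}\equiv0$.*

*(b) (Columns.) In model (2), call $u$ a parent of $i$ if $\Theta^l_{ui}>0$ for some $l$. Call $i$ exposed if it has a parent and, for every $l$,*
$$\mathbb P(Z_i=l,\ i\text{ is activated after all its parents})\ge\gamma.$$
*For all exposed nodes, recover the set $\{\Theta^1_{\cdot i},\dots,\Theta^K_{\cdot i}\}$ within Hausdorff distance $\varepsilon$ in the maximum norm.*

*(c) (Labels.) Suppose also that, on every edge, each positive layer rate differs by at least $\gamma$ from the rates of the other layers. For all sets of $k$ exposed nodes, recover the joint law of their labels within $\varepsilon$ in total variation. Labels are named by the columns in (b), and the label of a source or of an unactivated node is recorded as missing.*

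*(d) (Whole layers.) Suppose that all nodes share one label and that the layers are symmetric and connected. Suppose that each layer has probability at least $\gamma$ and that any two differ by at least $\gamma$ in some entry. Recover all entries and all probabilities within $\varepsilon$, up to one permutation of the layers. No exposure condition is needed here.*

*Remark 2.* Part (b) needs some exposure condition. Consider a path $j$–$i$–$j'$ with a fair label at $i$ that is independent of everything else. At most one neighbor ever precedes $i$, so the column sets $\{(a,b),(a',b')\}$ and $\{(a,b'),(a',b)\}$ give the same cascades.

The condition does hold uniformly in $N$ on, for example, a square torus on which all layers have full support, provided $\mathbb P(Z_i=l,\ o\ne i)$ is bounded below. It suffices that all delays into $i$ exceed $1$ and that all delays on the surrounding 8-cycle are below $1/4$.

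We now turn to the constant hazard.

**Theorem 4.3.** *Let $h\equiv1$ and $N=3n$. There are $2^n$ two-layer models of the form (2), with distinct graphs $G$, that satisfy Assumption 1 with $d=4$ and $K=\beta=2$. Every realized network is symmetric and connected, and every edge of $G$ is present with probability at least $1/2$. Moreover:*

*(a) For a suitable fixed source, all these models give the same law of $\boldsymbol t$.*

*(b) Let the source be uniform and independent of the labels, and fix $\varepsilon>0$. If $C\le(1/2-\varepsilon)N\log N$, then the probability that an estimator returns $G$, averaged over the models, tends to zero uniformly over estimators.*

Consequently, **among the shapes in Assumption 2, and for $d\ge4$, $K\ge2$, $\beta\ge2$, the conclusion of Theorem 4.1 holds if and only if $h$ is not constant.** With Rayleigh delays, Corollary 4.2(a) recovers the very same graphs from $O(\log N)$ cascades.

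*Remark 3.* The order $N\log N$ in (b) is attained by the First-Edge rule of Abrahao et al. (2013), which joins the first two nodes of each cascade. Under Assumption 1 with a uniform independent source, an edge that is present with probability $\gamma$ begins a cascade with probability at least $\gamma/(Nd\beta^2)$. Theorem 4.3 uses dependent labels and makes no claim about independent ones.

Our last result has an explicit rate and does not use Assumption 1.

**Theorem 4.4.** *Assume the hypotheses of Proposition 2, and let $0<\varepsilon\le1/10$. There are absolute constants $c_1,c_2,c_3>0$ with the following properties.*

*(a) If $m=\lceil c_1\log(1/\varepsilon)\rceil$ and $C\ge c_2\,\varepsilon^{-2}\log^8(1/\varepsilon)\log(N/\delta)$, then $\max_{i\ne j}|\hat\kappa_{ij}-\kappa_{ij}|\le\varepsilon$ with probability at least $1-\delta$.*

*(b) For $N\ge20$, any estimator with this guarantee at $\delta=1/2$ needs $C\ge c_3\,\varepsilon^{-2}\log N$, even if all cascades share one network.*

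Computing (4) for all pairs takes $O(CN^2)$ evaluations of $\phi$. Each estimate uses only the times of its two endpoints, so any other nodes may be unobserved.

## 5 Conclusion

For bounded-degree networks with a fixed number of layers, and for the hazard shapes considered here, arbitrary dependence among labels is compatible with a logarithmic sample size exactly when delays are not exponential. In the exponential model, assumptions about the labels can decide which graph is inferred, even with unlimited data from a fixed source. We leave open explicit constants in Theorem 4.1, finite observation windows and the power-law model.

## Appendix

### A.1 Terms with different internal rates cannot cancel

Let $O$ be a nonempty open convex subset of a Euclidean space with coordinates $y_u$. Let $\mathcal S$ be a finite family of affine functions that are positive on $O$. Each is either *internal*, of the form $\text{const}+y_v-y_u$ with $u\ne v$, or *external*, of the form $\text{const}\pm y_u$. Assume there is at most one internal function for each unordered pair $\{u,v\}$.

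A *term* is a function
$$c\prod_{s\in\mathcal S'}h(s)\cdot e^{g},\qquad g=-\sum_{s\in\mathcal S}\theta_sH(s),$$
where $\mathcal S'\subseteq\mathcal S$ and $c,\theta_s$ are real.

**Lemma A.1.** *Let $h$ be nonconstant and satisfy Assumption 2. If a finite sum of terms vanishes on $O$, then so does each subsum obtained by fixing the values of all internal $\theta_s$.*

*Proof.* Define a ring $\mathcal R$ of complex-valued analytic functions on $O$ as follows.

- If $h$ is a polynomial, take the polynomials.
- If $h$ is entire but not a polynomial, take the restrictions of entire functions of finite order.
- If $H(s)=s^\alpha$ with $\alpha$ not an integer, take $\mathbb C[s^\alpha,s^{-1}:s\in\mathcal S]$.

In each case $\mathcal R$ is an integral domain, is closed under partial derivatives, and contains every $h(s)$. Let $\mathbb F$ be its fraction field. All first derivatives of an exponent $g$ lie in $\mathbb F$. Write $g\sim g'$ if $e^{g-g'}\in\mathbb F$.

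*Step 1: exponentials of pairwise inequivalent exponents are linearly independent over $\mathbb F$.* Otherwise, take a shortest relation $\sum_af_ae^{g_a}=0$ with nonzero $f_a\in\mathbb F$. It has at least two summands. Dividing by the first gives
$$1+\sum_{a\ge2}w_a=0,\qquad w_a=(f_a/f_1)e^{g_a-g_1}.$$
Since $\partial_uw_a/w_a\in\mathbb F$, differentiation gives a shorter relation, which must be trivial. Hence $w_2$ is a nonzero constant, so $g_2\sim g_1$. This is a contradiction.

It follows that the subsum over each equivalence class vanishes. It remains to show that equivalent exponents have equal internal coefficients.

Let $\psi=g-g'$ satisfy $Qe^\psi=P$ with nonzero $P,Q\in\mathcal R$. Fix an internal $s=\text{const}+y_v-y_u$, and let $\Delta$ be the coefficient of $H(s)$ in $\psi$. We must show that $\Delta=0$.

*Step 2: entire $h$.* Let $r$ bound the orders of $P$ and $Q$, with $r=0$ in the polynomial case. For generic values of the other coordinates, $P$ and $Q$ are nonzero entire functions of $y_u$. They have order at most $r$ and the same zeros with multiplicity. By Hadamard's factorization theorem, $\psi$ is a polynomial in $y_u$ of degree at most $r$.

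By continuity, $\partial_u^m\psi\equiv0$ for $m=\lfloor r\rfloor+1$. Only $s$ involves both $y_u$ and $y_v$, so applying $\partial_v$ gives $\Delta\,h^{(m)}\equiv0$. If $h$ is a nonconstant polynomial, then $m=1$ and $h'\not\equiv0$. Otherwise no derivative of $h$ vanishes identically. In both cases $\Delta=0$.

*Step 3: non-integer $\alpha$.* Fix the other coordinates generically, so that $P$ and $Q$ remain nonzero and the zero of $s$ is not a zero of any other member of $\mathcal S$. Continue the identity $Qe^\psi=P$ analytically in $y_u$ along a loop around that zero alone. This multiplies $s^\alpha$ by $e^{2\pi\mathrm i\alpha}$ and fixes the other generators. Dividing the new identity by the old one shows that
$$\exp(c\,s^\alpha),\qquad c=\Delta(e^{2\pi\mathrm i\alpha}-1),$$
is a ratio of nonzero elements of the restricted ring.

For large $y_u$ in the upper half-plane, each such element is a finite sum of real powers of $y_u$ times convergent power series in $1/y_u$. It is therefore asymptotic to a nonzero multiple of one real power of $y_u$. Hence $\operatorname{Re}(c\,s^\alpha)=O(\log|y_u|)$ along every ray in that half-plane. This forces $c=0$, and so $\Delta=0$. ∎

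### A.2 Identification survives limits of networks

Fix $h,d,K,\beta,k,n$ with $h$ as in Theorem 4.1. For an $n$-tuple $V$ covering $W$, let $\mathcal P$ be the set of ordered pairs of distinct nodes of $V$ with at least one node in $W$. Let $J=\mathcal T\cap\mathcal P$. The *complete record* is $(\theta_{\mathcal P},J,Y_V)$.

For $u,v\in I$, define the lag $s_{uv}=L_{uv}+x_v-x_u\in[-\infty,\infty]$. Complete records lie in the compact metrizable space
$$\mathcal X\subseteq(\{0\}\cup[1/\beta,\beta])^{\mathcal P}\times2^{\mathcal P}\times\mathcal Y_n$$
defined by two closed conditions. First, $L$ is antisymmetric. Second, $(u,v)\in J$ implies $u,v\in I$, $\theta_{uv}\ge1/\beta$ and $s_{uv}\ge0$.

On $\mathcal X$, define $A_{uv}=\mathbf 1(u,v\in I,\ s_{uv}>0)$ and $B_{uv}=\theta_{uv}A_{uv}$ for $u,v\in W$.

**Lemma A.2.** *Let $\mu$ and $\mu'$ be weak limits of laws of complete records. The underlying models satisfy Assumption 1 and may have any numbers of nodes. If $Y$ has the same law under $\mu$ and $\mu'$, then so does $(Y,A,B)$. Also, $(A,B)$ is continuous at $\mu$-almost every point.*

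*Proof.* Passing to subsequences, we may assume that the at most $K$ values of each rate converge. Thus $\theta_{\mathcal P}$ takes finitely many values under $\mu$ and $\mu'$.

*Step 1: almost every point is regular.* Call a point of $\mathcal X$ *regular* if

- (i) $s_{uv}\ne0$ for all distinct $u,v\in I$;
- (ii) $s_{uv}<\infty$ whenever $(u,v)\in\mathcal P\cap I^2$ and $\theta_{uv}>0$.

In any model, $t_v-t_u\le D_{uv}$ for activated $u,v$. Hence, for $R>0$,
$$\mathbb P(u,v\in I,\ \theta_{uv}>0,\ s_{uv}>R)\le e^{-H(R)/\beta}.$$

Let $\omega(a)$ be the supremum, over admissible rates, of the probability that a delay lies in a bounded interval of length $a$. Then $\omega(a)\to0$ as $a\to0$, because $e^{-\theta H(s)}$ is continuous on the compact set $[1/\beta,\beta]\times[0,\infty]$.

Suppose that $t_u\le t_v<t_u+a<\infty$ with $u\ne v$, and let $u'$ be the infector of $v$. Then $t_u$ and $t_{u'}$ equal the passage times $t_u^*$ and $t_{u'}^*$ in the network with $v$ deleted. So $D_{u'v}$ lies in an interval of length $a$ starting at $t_u^*-t_{u'}^*$. Given $(o,\mathcal E)$, the times $t^*$ are independent of the delays into $v$. Summing over the neighbors $u'$ and the two orders of $u,v$ gives
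$$\mathbb P(u,v\in I,\ |s_{uv}|<a)\le2d\,\omega(a).$$

Both displayed events are open in $\mathcal X$, so the bounds pass to weak limits. Letting $R\to\infty$ and $a\to0$ shows that almost every point is regular. By (i), $(A,B)$ is continuous at regular points.

*Step 2: the conditional density.* Put $W'=W\cap I$ and $y=(x_w)_{w\in W'}$. Let $z$ be the rest of the complete record.

Given $(o,\mathcal E)$, the density of $(S,\mathcal T,\tilde{\boldsymbol t})$ is (1) times $\mathbf 1(\lfloor\tilde t_o\rfloor=0)$. The shift has made the time of the source a free variable too. Condition on $o,\mathcal E,S,\mathcal T$, all integer parts, and all fractional parts outside $W'$. Since $V$ covers $W$, the density of $y\in[0,1]^{W'}$ is then proportional to
$$q(z,y)=\prod_{(u,v)\in J}h_+(s_{uv})\prod_{(u,v)\in\mathcal P\cap I^2}e^{-\theta_{uv}H_+(s_{uv})}.\tag{5}$$
This depends on the conditioning only through $z$. Its normalization $\bar q(z,\cdot)$ is therefore the density of $y$ given $z$.

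Extend (5) to $\mathcal X$ by omitting factors with infinite lag. Let $\bar q$ be uniform where $\int q\,dy=0$.

We claim that $\bar q(z,\cdot)$ is continuous in $L^1$ at each regular point. Near such a point, $I$, $J$ and the finite $L_{uv}$ are constant. A pair with infinite lag is not in $J$. Nearby it contributes the factor $1$, because either its lag is negative or its rate is $0$, which is an isolated value. The other factors are bounded and converge for almost every $y$. Finally, $\int q\,dy>0$, since all lags in $J$ are strictly positive at the given point and $h$ has isolated zeros. This proves the claim.

For continuous $f$ on $\mathcal X$, every complete record satisfies
$$\mathbb Ef(z,y)=\mathbb E\int f(z,y')\,\bar q(z,y')\,dy'.$$
The integrand on the right is bounded, and it is continuous almost everywhere under the limit law. So the identity passes to the limit. Thus $y$ has conditional density $\bar q(z,\cdot)$ under both $\mu$ and $\mu'$.

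*Step 3: unmixing.* Let $\zeta=(I,L,x_{V\setminus W'})$ be the observed part of $z$. The laws of $Y$ agree, so for almost every $\zeta$ and almost every $y$,
$$\sum_{\theta,J}\{\mu(\theta,J\mid\zeta)-\mu'(\theta,J\mid\zeta)\}\,\bar q(\theta,J,\zeta,y)=0.\tag{6}$$
This sum is finite. If $|W'|\le1$, then $B=0$ and there is nothing to prove.

Otherwise, the hyperplanes $s_{uv}=0$ for $(u,v)\in\mathcal P\cap I^2$ cut the open cube into finitely many open convex cells. On a cell, let $\mathcal S$ consist of the finite positive lags of these pairs. By (5), every nonzero summand of (6) is a term in the sense of Lemma A.1.

Its internal coefficients are the entries $B_{uv}$ with $u,v\in W'$ and $0<s_{uv}<\infty$. All other entries of $B$ vanish, by definition or by (ii). Lemma A.1 therefore shows that (6) holds separately for each value of $B$. Integrating over $y$ and $\zeta$ shows that the laws of $(Y,B)$ agree, and $A$ is a function of $Y$. ∎

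**Proof of Proposition 1.** Both models satisfy Assumption 1 for suitable $d,K,\beta$. Apply Lemma A.2 to constant sequences with $W=V=\mathcal V$. The law of $\boldsymbol t$ determines that of $Y$, and $\boldsymbol t$ is a function of $Y$. ∎

**Lemma A.3.** *For every $\varepsilon>0$ there are $M$, $\rho>0$ and a continuous $F:\mathcal Y_n\to[-1,1]^M$ with the following property. For any two models satisfying Assumption 1, of any sizes, and any covering $n$-tuples in them,*
$$\|\mathbb EF(Y_V)-\mathbb E'F(Y_{V'})\|_\infty\le\rho\quad\Longrightarrow\quad d_{BL}(\nu_W,\nu'_{W'})\le\varepsilon/3,$$
*where $W$ and $W'$ here denote the first $k$ entries of the two tuples.*

*Proof.* Let $F_1,F_2,\dots$ be dense in the unit ball of $C(\mathcal Y_n)$. If the lemma fails, then for every $m$ there is a counterexample with $F=(F_1,\dots,F_m)$ and $\rho=1/m$.

By compactness of $\mathcal X$, the two sequences of complete records converge in law along a subsequence. The limits have the same law of $Y$. By Lemma A.2 and the continuous mapping theorem, the two sequences of targets have the same weak limit. Their $d_{BL}$ distance thus tends to zero, a contradiction. ∎

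### A.3 Proofs of Theorem 4.1 and Corollary 4.2

**Proof of Theorem 4.1.** There are $O(N^{k(2d+1)})$ empirical feature averages, each formed from independent variables in $[-1,1]$. By Hoeffding's inequality, for a suitable $C_0$ all are within $\rho/4$ of their means with probability at least $1-\delta$. Work on this event.

Suppose that $(W,U)$ covers $W$. Its true mean vector is within $\rho/2$ of the selected grid point. The table entry there therefore comes from a covering tuple whose mean vector is within $\rho$ of the true one. Lemma A.3 gives
$$d_{BL}(\hat\nu_{W,U},\nu_W)\le\varepsilon/3.\tag{7}$$

Let $U^*$ be the set of neighbors of $W$ outside $W$, so that $|U^*|\le kd$. By (7), $U^*$ satisfies (3), and so some set qualifies. For any $U$ satisfying (3), take $U'=U^*$ and apply (7) to $U\cup U^*$. This gives $d_{BL}(\hat\nu_{W,U},\nu_W)\le\varepsilon$.

The operation count follows by counting the triples $(W,U,U')$. ∎

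**Proof of Corollary 4.2.** We apply Theorem 4.1 for finitely many set sizes, with a sufficiently small accuracy that does not depend on $N$.

We use one elementary fact. Suppose that two measures are each a sum of $K$ point masses of weight at least $\gamma$, and that their $d_{BL}$ distance is $a<\gamma$. Then their supports are within Hausdorff distance $a/\gamma$. To see this, test against the distance to either support, truncated at $1$. Hence, given an accurate estimate of such a measure, any nearby measure of the same form has nearly the correct support.

(a) The quantity $\mathbb E\min(1,B_{uv})$ is at least $\gamma/\beta$ for pairs of the first kind and zero for pairs of the second kind. Threshold its estimate at $\gamma/(2\beta)$.

(b) Part (a) finds exactly the parents of an exposed node $i$. Let $W$ consist of $i$ and its parents. Restrict $\nu_W$ to the event that $A_{ui}=1$ for all parents $u$, and project onto column $i$ of $B$. Since $A$ is $0$–$1$ valued, this at most doubles $d_{BL}$ distances. The result is $\sum_lw_l\delta_{\Theta^l_{\cdot i}}$ with all $w_l\ge\gamma$, and the elementary fact applies.

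(c) Let $W$ consist of the $k$ nodes and their parents. Every column of an exposed node is nonzero, so its columns are $\gamma$-separated. By (b), we may estimate them one-to-one within $\gamma/8$.

Column $i$ of $B$ has a positive entry exactly when $i$ is activated and is not the source. Decode the label as missing if no entry exceeds $1/(2\beta)$. Otherwise take such an entry, and choose the estimated column nearest to it in that coordinate.

This decoder is correct on the ball of radius $r=\min(\gamma,1/\beta)/8$ around every atom of $\nu_W$. Under an estimate at $d_{BL}$ distance $a$, each label vector therefore loses mass at most $a/r$. The total variation error is at most $(K+1)^ka/r$.

(d) Every node is activated, so $B+B^\top$ is the selected layer. By the elementary fact, we can locate the atoms of its restriction to every set of at most $K^2+2$ nodes, with any fixed error $a<\min(\gamma/20,\varepsilon)$.

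Some set of at most $K^2$ nodes contains a separating entry for every pair of layers. We can therefore find a set $W_0$ of at most that size whose $K$ estimated atoms are $\gamma/2$-separated. These atoms lie within $a$ of the restrictions of $K$ different layers, and so give the layers names. Their masses estimate the probabilities.

For each pair $u,v$, name the estimated atoms on $W_0\cup\{u,v\}$ by their restrictions to $W_0$, and read off entry $(u,v)$. ∎

### A.4 Proof of Theorem 4.3

Join anchors $a_1,\dots,a_n$ in a path with rate $1$ in both layers. Attach to each anchor $a$ two private nodes $i,j$, in one of two ways. All rates are symmetric.

- **Type 0.** Both layers contain $a$–$i$ and $a$–$j$, each with rate $1$.
- **Type 1.** Both layers contain $i$–$j$ with rate $1$. Layer 1 also contains $a$–$i$ with rate $2$, and layer 2 contains $a$–$j$ with rate $2$.

The three nodes of a gadget share one fair label, independently across gadgets. The $2^n$ choices of types have the stated structural properties.

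Suppose that the source is neither $i$ nor $j$. Then $(x,y)=(t_i-t_a,\,t_j-t_a)$ is independent of all other activation times. In type 0 its density is $e^{-x-y}$. In type 1 its density is
$$\tfrac12\cdot2e^{-2x}e^{-(y-x)}\mathbf 1(x<y)+\tfrac12\cdot2e^{-2y}e^{-(x-y)}\mathbf 1(y<x)=e^{-x-y}.$$
This is the spacings representation of exponential order statistics (Rényi, 1953). Taking an anchor as the source proves (a).

For (b), give the types independent uniform priors. Let $Q$ count the gadgets whose private nodes are never sources. The likelihood does not depend on their types, so every estimator succeeds with probability at most $\mathbb E2^{-Q}$. Now
$$\mathbb EQ=n(1-2/N)^C\ge N^{2\varepsilon-o(1)}.$$
Also $\operatorname{Var}Q\le\mathbb EQ$, because $1-4/N\le(1-2/N)^2$. Thus $Q\to\infty$ in probability. ∎

### A.5 Proofs of Proposition 2 and Theorem 4.4

**Proof of Proposition 2.** Condition on $(o,\mathcal E)$. All bounds below are uniform, so we may average at the end. Put
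$$R_v(t)=\mathbf 1(t_v>t),\qquad\lambda_v(t)=\sum_u\theta_{uv}(t-t_u)_+,\qquad X_v=R_v\lambda_v.$$
The process $(R,\lambda)$ is Markov. The indicator $R_v$ jumps to zero at rate $X_v$, while $\lambda_v$ is continuous with right derivative
$$\dot\lambda_v=\sum_u\theta_{uv}(1-R_u)\in[0,1].$$
Let $\mathcal G$ be its generator.

The total hazard $\Lambda_v=\int_0^\infty X_v\,dt$ is stochastically dominated by a standard exponential variable. Since $\lambda_v^2=2\int\lambda_v\dot\lambda_v$, we have $\sup_tX_v\le\sqrt{2\Lambda_v}$.

*Smoothness.* Consider a monomial with $p$ factors of the forms $R_v$, $1-R_v$ and $X_v$, not identically zero. The generator acts on it in two ways.

- The drift replaces one factor $X_v$ by $\sum_u\theta_{uv}R_v(1-R_u)$.
- For each node $v$ in the monomial, the jump multiplies the monomial by $-X_v$ if it contains $R_v$ or $X_v$. Otherwise the jump replaces the factors $1-R_v$ by one factor $X_v$.

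The result is a combination of monomials with at most $p+1$ factors and at most one additional $X$-factor. The absolute coefficients sum to at most $2p$.

Start from $\Pi=(1-R_i)(1-R_j)$. Then $\mathcal G^n\Pi$ has absolute coefficient sum at most $2^n(n+1)!$, and each of its monomials has at most $n$ $X$-factors. By Hölder's inequality, the supremum over time of such a monomial has mean at most
$$\max_{0\le p\le n}2^{p/2}\Gamma(p/2+1)\le(2n)^{n/2}.$$

Let $\tau=\min(t_i,t_j)$. The sub-distribution function of $|t_i-t_j|$ is $\mathbb E[\mathbf 1(\tau<\infty)\Pi(\tau+s)]$. Repeated use of Dynkin's formula after $\tau$ gives, for $n\ge1$,
$$f_{ij}^{(n-1)}(s)=\mathbb E[\mathbf 1(\tau<\infty)\,\mathcal G^n\Pi(\tau+s)],\qquad|f_{ij}^{(n-1)}|\le(n+1)!\,(8n)^{n/2}.\tag{8}$$

*The slope.* Direct calculation gives
$$\mathcal G^2\Pi=(1-R_j)R_i(\dot\lambda_i-\lambda_i^2)+(1-R_i)R_j(\dot\lambda_j-\lambda_j^2)+2X_iX_j.$$
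The last term vanishes at time $\tau$. If $j$ is the source, (8) gives $f_{ij}'(0)=\theta_{ji}$, as required. The case where $i$ is the source is symmetric.

Otherwise, activation of $j$ raises $\dot\lambda_i$ by $\theta_{ji}$, and activation of $i$ raises $\dot\lambda_j$ by $\theta_{ij}$. These jumps contribute $\kappa_{ij}$. Applying the compensation formula to the remaining left limits gives
$$f_{ij}'(0)=\kappa_{ij}+\mathbb E\int_0^\infty R_iR_j\{\lambda_j(\dot\lambda_i-\lambda_i^2)+\lambda_i(\dot\lambda_j-\lambda_j^2)\}\,dt.$$
The integral of the absolute value is at most $\Lambda_i+\Lambda_j+4\Lambda_i\Lambda_j$, which is integrable.

The integrand is exactly $\mathcal G(X_iX_j)$. Since $X_iX_j=0$ at time $0$, the expectation equals $\lim_{t\to\infty}\mathbb E[X_iX_j(t)]$. A node whose hazard ever becomes positive is eventually activated, so $X_i(t)=0$ for all large $t$ almost surely. The limit is zero by dominated convergence. ∎

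**Proof of Theorem 4.4.** (a) The Legendre polynomials satisfy
$$|p_l|\le1,\qquad\int_0^1p_l^2=\frac1{2l+1},\qquad|p_l'(0)|=l(l+1).$$
By orthogonality, $\int_0^\eta\phi P=P'(0)$ for every polynomial $P$ of degree below $m$. Also
$$\|\phi\|_\infty\le m^4\eta^{-2}=O(m^5),\qquad\int\phi^2\le m^6\eta^{-3}=O(m^{15/2}).$$

By (8), on $[0,\eta]$ the density $f_{ij}$ differs from its Taylor polynomial of degree $m-1$ by at most
$$\frac{(m+2)!}{m!}\,(8(m+1))^{(m+1)/2}\eta^m=O(m^{5/2}2^{-m}).$$
By Proposition 2, the bias of $\hat\kappa_{ij}$ is therefore $O(m^72^{-m})$. This is at most $\varepsilon/2$ for a suitable $c_1$.

Again by (8), $f_{ij}\le2\sqrt8$, so each summand in (4) has variance $O(m^{15/2})$. Bernstein's inequality and a union bound over pairs complete the proof.

(b) In the reference model, node $1$ is the source and has an edge of rate $1/2$ to every other node. For $l=1,\dots,n$, where $n=\lfloor(N-1)/2\rfloor$, model $l$ adds the edge $2l\to2l+1$ with rate $\theta=5\varepsilon\le1/2$.

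Each endpoint of the added edge comes first with probability $1/2$, so its strength is $\theta/2>2\varepsilon$. The other candidate edges have strength zero. An $\varepsilon$-accurate estimator thus identifies $l$.

The added edge multiplies the reference hazard $\lambda^0$ of node $2l+1$ by a factor $r\in[1,1+2\theta]$ and changes no other hazard. Since $r\log r-r+1\le(r-1)^2/2$ for $r\ge1$, the Kullback–Leibler divergence of one cascade from the reference is
$$\mathbb E_l\int_0^{t_{2l+1}}(r\log r-r+1)\,\lambda^0\,dt\le2\theta^2=50\varepsilon^2.$$
By Fano's inequality, the average success probability is at most $(50\varepsilon^2C+\log2)/\log n$. Since $n\ge9$, success probability $1/2$ requires $C\ge c_3\,\varepsilon^{-2}\log N$. ∎
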